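# Local Minima of Quaternion Pose Graph Optimization: A Sharp Coupling Threshold and a Sharp Factor of Nine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local solvers for three-dimensional pose graph optimization usually depend on a good initial point. We study the unit quaternion model of Chen, Cui, Han and Qi and bound all of its local minima, on every graph and without any relaxation. The landscape is controlled by a number $\gamma$ that compares translational with rotational information. If $\gamma<1/56$, every second-order critical point is within a factor $16(1-\sqrt{56\gamma})^{-2}$ of the optimum for arbitrary measurements. It also attains the optimal statistical rate at every level of von Mises–Fisher noise, and it is a global minimizer when the noise is small. The threshold is sharp: immediately above it, even noiseless instances have spurious local minima. For rotations alone no condition is needed, and the worst ratio between a local and a global minimum is exactly $9$. Finally, the algorithm PieADMM converges to a second-order critical point from almost every start.

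## 1 Introduction

In simultaneous localization and mapping (SLAM), a robot reconstructs its trajectory from noisy relative measurements. Pose graph optimization (PGO) is the maximum likelihood form of this task. It is non-convex, and a local method can stop far from the correct trajectory. Practical systems therefore rely on special initialization procedures [2].

Chen, Cui, Han and Qi [1] describe rotations by unit quaternions with von Mises–Fisher (vMF) noise. They solve the resulting model by a proximal linearized Riemannian ADMM, called PieADMM, and they argue that a suitable representation makes PGO easier. Their analysis assumes bounded iterates and yields approximate stationarity, which says nothing about the quality of the poses. We determine how bad the local minima of their model can be, and we prove a global guarantee for their algorithm.

### 1.1 Literature Review

One line of work obtains global optimality from a relaxation or a good initial point. The semidefinite relaxation in SE-Sync is exact for sufficiently small noise [3]. For planar PGO with small noise, Ding et al. [4] show that the sublevel set determined by the true poses contains only one local minimizer. Zhao et al. [5] prove recovery guarantees for a dual quaternion method.

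A second line of work studies the whole landscape, but without translations. Over $SO(3)$, noiseless problems can have spurious local minima [6], so the ratio between a local and a global minimum can be infinite. McRae and Boumal [7] remove these minima by relaxing each rotation to a $3\times p$ matrix with $p\ge5$. Their noisy bounds depend on the ratio of the noise to the spectral gap of the graph. Later criteria use the condition number of a certificate matrix [8, 9]. Mei et al. [10] allow arbitrary data, but their error is additive and does not vanish with the optimal residual. Markdahl et al. [11] prove almost global consensus on spheres, which covers the noiseless, rotation-only case of our theorem.

| Work | Variables | Translations | Noise | Conclusion concerns |
|---|---|---|---|---|
| [1] | quaternions | yes | any | stationarity |
| [3] | semidefinite relaxation | yes | small | the relaxed optimum |
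| [4] | planar poses | yes | small | one sublevel set |
| [11] | spheres | no | none | all stable equilibria |
| [7] | rank relaxation | no | relative to spectral gap | all second-order points |
| This paper | quaternions | yes, for $\gamma<1/56$ | any | all second-order points |

We test the Hessian on projections of constant vectors. This device comes from the theory of harmonic maps [12], and related tests appear in [7, 10, 11]. Our first extremal example discretizes a family of gauge fields on the three-sphere that is known from the study of Gribov copies [13].

### 1.2 Contributions

Let $\gamma$ be the coupling number of Definition 3.1, and let $n$ be the number of poses. Our results are the following.

(i) If $\gamma<1/56$, every second-order critical point is optimal up to a factor depending only on $\gamma$, whatever the graph and the measurements. Without translations the factor is $9$. For arbitrary $\gamma$, solving for the rotations first gives the factor $10+128\gamma$.

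(ii) Below the same threshold, every second-order critical point has Kullback–Leibler error $O(n)$ under the noise model of [1], at every noise level. For small noise, all these points are global minimizers.

(iii) With explicit parameters, PieADMM has bounded and convergent iterates. From almost every start, its limit satisfies (i) and (ii).

(iv) Neither $9$ nor $1/56$ can be improved.

Sect. 2 fixes notation and Sect. 3 describes the model. Sect. 4 proves (i) and (ii), Sect. 5 proves (iii), and Sect. 6 constructs the instances for (iv).

## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean and Frobenius norms. The pose graph $(\mathcal V,\mathcal E)$ is directed, and $e$ always denotes an edge $(i,j)$. For a function $v$ on $\mathcal V$, let $(dv)_e=v_j-v_i$. For edge weights $c$, let $\langle y,y'\rangle_c=\sum_e c_e\langle y_e,y'_e\rangle$ and $\|y\|_c^2=\langle y,y\rangle_c$. In such expressions the index $i$ is the tail of the edge.

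### 2.1 Quaternions and rotations

We identify quaternions with $\mathbb R^4$ and pure quaternions with $\mathbb R^3$. The unit quaternions form the sphere $\mathbb U$, whose tangent projector at $u$ is $P_uh=h-\langle h,u\rangle u$. We use
$$\langle ab,ac\rangle=\langle ba,ca\rangle=|a|^2\langle b,c\rangle,\qquad \langle a,ab\rangle=|a|^2\operatorname{Re}b .$$
Each $u\in\mathbb U$ defines the rotation $R(u)a=uau^*$. For $\omega,a\in\mathbb R^3$ and $u,v\in\mathbb U$,
$$R(e^{\epsilon\omega})a=a+2\epsilon\,\omega\times a+2\epsilon^2\,\omega\times(\omega\times a)+O(\epsilon^3),\tag{2.1}$$
$$\operatorname{tr}\big(R(u)^\top R(v)\big)=4\langle u,v\rangle^2-1.\tag{2.2}$$

### 2.2 Optimization over manifolds

A point is *second-order critical* if its Riemannian gradient is zero and its Riemannian Hessian is positive semidefinite. Local minimizers have this property. The *second variation* along a curve is the coefficient of $\epsilon^2$ in the Taylor expansion of the objective. It is nonnegative at a second-order critical point.

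We use two published results on $\mathcal M=\mathbb U^n\times\mathbb R^m$.

**Lemma 2.1** ([14, Theorem 2.9]). *Let $\Psi$ be a polynomial and let $(x^k)$ be a bounded sequence in $\mathcal M$. Suppose that for some $\nu,C>0$ and all $k$,*
$$\Psi(x^k)-\Psi(x^{k+1})\ge\nu|x^{k+1}-x^k|^2,\qquad |\operatorname{grad}\Psi(x^{k+1})|\le C|x^{k+1}-x^k|.$$
*Then $(x^k)$ converges to a critical point of $\Psi$ on $\mathcal M$.*

**Lemma 2.2** ([15, Theorem 2]). *Let $\Omega\subset\mathcal M$ be open, and let $T:\Omega\to\Omega$ be $C^1$ with everywhere invertible differential. The set of points whose orbits converge to a fixed point at which $DT$ has spectral radius greater than $1$ has measure zero.*

## 3 The Unit Quaternion Model and Its Coupling Number

Each edge carries measurements $z_e\in\mathbb U$ and $s_e\in\mathbb R^3$, with weights $\kappa_e,\tau_e\ge0$. We assume that the edges with $\kappa_e>0$ connect $\mathcal V$. The problem is
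$$\min_{q\in\mathbb U^n,\ t\in\mathbb R^{3n}}F(q,t)=f(q,t)+g(q),\tag{3.1}$$
where
$$f(q,t)=\sum_e\tau_e|t_j-t_i-q_is_eq_i^*|^2,\qquad g(q)=\sum_e\kappa_e|q_j-q_iz_e|^2 .$$
This is the model of [1] with isotropic weights, which we allow to vary between edges. Up to a constant, $F/2$ is the negative log-likelihood of
$$z_e=\bar q_i^{\,*}\bar q_j\,\varepsilon_e,\qquad s_e\sim\mathcal N\big(R(\bar q_i)^\top(\bar t_j-\bar t_i),\ \tau_e^{-1}I_3\big).\tag{3.2}$$
Here $(\bar q,\bar t)$ are the true poses, $\varepsilon_e\in\mathbb U$ has density proportional to $\exp(\kappa_e\operatorname{Re}\varepsilon)$, and all noises are independent. A zero weight means that the measurement is absent.

**Definition 3.1** (Coupling number). For positions $\bar t\in\mathbb R^{3n}$, let $\gamma(\bar t)$ be the least $\gamma\ge0$ such that, for all $v:\mathcal V\to\mathbb R^3$,
$$\min_{\phi:\mathcal V\to\mathbb R}\ \sum_e\tau_e\big(\phi_j-\phi_i-\langle v_i,\bar t_j-\bar t_i\rangle\big)^2\le\gamma\,\|dv\|_\kappa^2.\tag{3.3}$$
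When $\kappa$ is replaced by weights $c$ with the same support, we write $\gamma_c(\bar t)$.

The left side of (3.3) is a positive semidefinite quadratic form that vanishes on constants. Hence $\gamma(\bar t)$ is a finite generalized eigenvalue. If the positions lie in a ball with center $o$ and radius $\rho$, the choice $\phi_i=\langle v_i,\bar t_i-o\rangle$ leaves the residual $\langle v_j-v_i,\bar t_j-o\rangle$. For positive $\kappa_e$ this gives
$$\gamma(\bar t)\le\rho^2\max_e\tau_e/\kappa_e .$$

**Remark 3.1.** As in [1], the sign of $z_e$ is part of the data. If only rotations are recorded, one can choose the signs so that the product of the measurements around each fundamental cycle has positive real part. This recovers consistent signs whenever the rotation errors along each such cycle sum to less than $\pi$. The deterministic results below hold for every choice of signs, relative to the objective defined by that choice.

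## 4 Landscape Analysis

We compare a second-order critical point $(q,t)$ with a reference configuration $(\bar q,\bar t)$, whose costs are $\bar f$, $\bar g$ and $\bar F$. Put
$$u_i=q_i\bar q_i^{\,*},\quad w_e=u_i^*u_j,\quad x_e=\operatorname{Re}w_e,\quad \zeta_e=\bar q_iz_e\bar q_j^{\,*},\quad a_e=R(\bar q_i)s_e .$$
Then $|(du)_e|^2=|w_e-1|^2=2(1-x_e)$, and
$$g=\|w-\zeta\|_\kappa^2,\quad \bar g=\|1-\zeta\|_\kappa^2,\quad f=\|dt-R(u_i)a\|_\tau^2,\quad \bar f=\|d\bar t-a\|_\tau^2 .$$
In this section, $C$ and the constants in $O(\cdot)$ are absolute.

### 4.1 Second-Order Optimality Conditions

Fix an orthonormal basis $h_1,\dots,h_4$ of $\mathbb R^4$. Let $K(u)\in\mathbb R^{12\times3}$ stack the four derivatives $DR(u)[P_uh_l]$. The $l$-th block of $K(u)a$ is
$$2\operatorname{Im}(h_lau^*)-2\langle h_l,u\rangle\,uau^* .\tag{4.1}$$

**Lemma 4.1.** *Let $u,v\in\mathbb U$ and $x=\langle u,v\rangle$. For $a,b\in\mathbb R^3$,*
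$$\langle K(u)a,K(v)b\rangle=4\langle au^*,bv^*\rangle+4x\langle R(u)a,R(v)b\rangle.\tag{4.2}$$
*Consequently $|K(u)a|^2=8|a|^2$, and*
$$|K(u)-K(v)|^2=16(1-x)(2x^2+2x+3)\le56\,|u-v|^2 .\tag{4.3}$$

*Proof.* For all quaternions $y,y'$,
$$\sum_l\langle\operatorname{Im}(h_ly),\operatorname{Im}(h_ly')\rangle=4\langle y,y'\rangle-\langle y,y'\rangle .$$
So the first terms of (4.1) contribute $12\langle au^*,bv^*\rangle$. Since $\sum_l\langle h_l,v\rangle h_l=v$, each of the two cross terms contributes $-4\langle au^*,bv^*\rangle$. The second terms contribute $4x\langle R(u)a,R(v)b\rangle$. This proves (4.2).

Taking the trace and using (2.2) gives $\langle K(u),K(v)\rangle=8x+16x^3$. Thus $|K(u)-K(v)|^2=48-16x-32x^3$, which factors as in (4.3). The inequality holds because $2x^2+2x+3\le7$. ∎

**Lemma 4.2.** *Let $\psi(w)=(3-\operatorname{Re}w)w-2$. If $(q,t)$ is second-order critical, then for every $\phi:\mathcal V\to\mathbb R^{12}$,*
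$$8f\le2\langle\zeta,\psi(w)\rangle_\kappa+\|d\phi-K(u_i)a\|_\tau^2.\tag{4.4}$$

*Proof.* Split $\phi$ into blocks $\phi^1,\dots,\phi^4$ with values in $\mathbb R^3$. Let $\omega_i^l=\operatorname{Im}(h_lu_i^*)$, and consider the four curves
$$u_i(\epsilon)=e^{\epsilon\omega_i^l}u_i,\qquad t(\epsilon)=t+\epsilon\phi^l .$$
Their velocities are $V_i^l=\omega_i^lu_i=P_{u_i}h_l$. We have $\sum_l\omega_i^l(\omega_i^l)^\top=I_3$, and so $\sum_l|V_i^l|^2=3$. We add the four second variations.

For a rotation term, let $m=\langle u_j,u_i\zeta_e\rangle=\langle w_e,\zeta_e\rangle$. The second variation of $|u_j-u_i\zeta_e|^2$ is
$$m\big(|V_i^l|^2+|V_j^l|^2\big)-2\langle V_j^l,V_i^l\zeta_e\rangle .$$
Expanding the projectors gives
$$\sum_l\langle V_j^l,V_i^l\zeta_e\rangle=4\operatorname{Re}\zeta_e-\langle u_i,u_i\zeta_e\rangle-\langle u_j,u_j\zeta_e\rangle+x_em=2\operatorname{Re}\zeta_e+x_em .$$
The sum over $l$ is therefore $6m-4\operatorname{Re}\zeta_e-2x_em=2\langle\zeta_e,\psi(w_e)\rangle$.

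For a translation term, let $b_e=R(u_i)a_e$ and $r_e=(dt)_e-b_e$. We have $\sum_l\omega_i^l\times(\omega_i^l\times b_e)=-2b_e$. By (2.1), the second variations of $|r_e|^2$ sum to
$$|(d\phi)_e-K(u_i)a_e|^2+8\langle r_e,b_e\rangle .$$
Stationarity in $t$ gives $\langle r,dt\rangle_\tau=0$, so $\langle r,b\rangle_\tau=-f$. The total second variation is nonnegative, which is (4.4). ∎

### 4.2 Arbitrary Measurements

**Theorem 4.1.** *Let $(q,t)$ be a second-order critical point of (3.1). Let $(\bar q,\bar t)$ be any configuration with $\mu:=\sqrt{56\gamma(\bar t)}<1$, and put $k=(3+\mu)/(1-\mu)$. Then*
$$g+4kf\le k^2\,\bar g+\frac{4k}{1-\mu}\,\bar f,\qquad\text{and hence}\qquad F(q,t)\le\frac{16}{(1-\mu)^2}\,F(\bar q,\bar t).$$
*In particular, every second-order critical point $q$ of $g$ satisfies $g(q)\le9\min g$.*

*Proof.* Let $D=\|du\|_\kappa^2$. With $m=\langle w_e,\zeta_e\rangle\le1$,
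$$2\langle\zeta_e,\psi(w_e)\rangle=4m-4\operatorname{Re}\zeta_e+2m(1-x_e)\le-2|w_e-\zeta_e|^2+2|1-\zeta_e|^2+|w_e-1|^2 .$$
Apply (3.3) to the twelve rows of $K(u_i)$. By (4.3), some $\phi$ satisfies $\|d\phi-K(u_i)d\bar t\|_\tau\le\mu\sqrt D$. For this $\phi$, the triangle inequality and convexity give
$$\|d\phi-K(u_i)a\|_\tau^2\le\Big(\mu\sqrt D+\sqrt{8\bar f}\Big)^2\le\mu D+\frac{8\bar f}{1-\mu}.$$
Lemma 4.2 now yields
$$2g+8f\le2\bar g+(1+\mu)D+\frac{8\bar f}{1-\mu}.$$
Also
$$D\le\big(\sqrt g+\sqrt{\bar g}\big)^2\le\frac{4g}{3+\mu}+\frac{4\bar g}{1-\mu}.$$
Substituting gives $(2/k)g+8f\le2k\bar g+8\bar f/(1-\mu)$, and we multiply by $k/2$. The bound on $F$ follows from $3\le k\le4/(1-\mu)$. For the last claim take $\tau=0$, so that $\mu=0$ and $k=3$. ∎

The reference may be a global minimizer or the true trajectory. Large maps with precise translations can have $\gamma\ge1/56$. For them, the following two-stage bound applies.

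**Corollary 4.1.** *Let $q$ be second-order critical for $g$, and let $t$ minimize $f(q,\cdot)$. Then every configuration $(\bar q,\bar t)$ satisfies*
$$F(q,t)\le\big(10+128\,\gamma(\bar t)\big)F(\bar q,\bar t).$$

*Proof.* Theorem 4.1 gives $g\le9\bar g$, so $\|du\|_\kappa^2\le16\bar g$. By (2.2), $|R(u_i)-R(u_j)|^2\le8|u_i-u_j|^2$. Applying (3.3) to the rows of $R(u_i)$ gives $\sqrt f\le\sqrt{128\gamma\bar g}+\sqrt{\bar f}$. Hence $f\le(1+128\gamma)\bar F$. ∎

### 4.3 Random Measurements

Under (3.2), the cost of the true poses typically grows with the number of edges. To bound the error in terms of the number of poses, we separate signal from noise in (4.4).

**Lemma 4.3.** *Let $c$ be nonnegative weights with the same support as $\kappa$, and suppose $\delta:=1-56\gamma_c(\bar t)>0$. Put*
$$N_e=\kappa_e\zeta_e-c_e,\qquad \eta=a-d\bar t,\qquad y'=dt-R(u_i)d\bar t .$$
*If $(q,t)$ is second-order critical, there is $y=d\phi-K(u_i)d\bar t$ with $\|y\|_\tau\le\|du\|_c$ such that*
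$$\delta\big(\|du\|_c^2+\|y'\|_\tau^2\big)\le2\sum_e\langle N_e,\psi(w_e)\rangle-2\langle y,K(u_i)\eta\rangle_\tau+16\langle y',R(u_i)\eta\rangle_\tau.\tag{4.5}$$

*Proof.* By (3.3) and (4.3), we can choose $\phi$ with $\|y\|_\tau^2\le(1-\delta)\|du\|_c^2$. In (4.4) we have $f=\|y'-R(u_i)\eta\|_\tau^2$ and $d\phi-K(u_i)a=y-K(u_i)\eta$. When the squares are expanded, the term $8\|\eta\|_\tau^2$ appears on both sides and cancels. It remains to write $\kappa_e\zeta_e=N_e+c_e$ and to use
$$2\operatorname{Re}\psi(w_e)=-2(1-x_e)(2-x_e)\le-|(du)_e|^2 .\qquad∎$$

**Lemma 4.4.** *Let $\xi_e\in\mathbb R^4$ be independent and centered, with sub-Gaussian norms at most $C$. Let $B$ be a matrix function on $\mathbb U^2$ whose norm and Lipschitz constant are at most $C$. Let $W$ be a linear space of vector-valued edge functions with $\dim W\le48n$. For $r>0$, with probability at least $1-2e^{-r}$,*
$$\Big|\sum_e\langle y_e,B(u_i,u_j)\xi_e\rangle\Big|\le C'\sqrt{n+r}\,|y|\qquad\text{for all }y\in W,\ u\in\mathbb U^n,$$
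*where $C'$ depends only on $C$.*

*Proof.* View the sum as a process indexed by $\{y\in W:|y|\le1\}\times\mathbb U^n$. By independence, its increments are sub-Gaussian for the metric $|y-\tilde y|+\max_i|u_i-\tilde u_i|$. The index set has diameter at most $4$, and its $\epsilon$-covering number is at most $(O(1)/\epsilon)^{52n}$. Its entropy integral is therefore $O(\sqrt n)$.

Dudley's inequality [16, Theorem 8.1.6] bounds the oscillation of the process, with probability at least $1-2e^{-r}$, by a multiple of the entropy integral plus $\sqrt r$ times the diameter. The process vanishes at $y=0$, so the claim follows. ∎

Let $A(\kappa_e)=\mathbb E\operatorname{Re}\varepsilon_e$ and $c_e=\kappa_eA(\kappa_e)$. We measure the error by
$$\operatorname{Err}(q,t)=\sum_ec_e\,|q_i^*q_j-\bar q_i^{\,*}\bar q_j|^2+\sum_e\tau_e\,\big|R(q_i)^\top(dt)_e-R(\bar q_i)^\top(d\bar t)_e\big|^2 .$$
This is twice the Kullback–Leibler divergence between the true and the fitted distributions of the data.

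**Theorem 4.2.** *Let the data follow (3.2), and suppose $\delta=1-56\gamma_c(\bar t)>0$. With probability at least $1-6e^{-r}$, every second-order critical point of (3.1) satisfies*
$$\operatorname{Err}(q,t)\le C\,\frac{n+r}{\delta^2}.$$

*Proof.* Take the true poses as the reference. Then $\operatorname{Err}=\|du\|_c^2+\|y'\|_\tau^2$, and the vectors $\sqrt{\tau_e}\,\eta_e$ are standard Gaussian. The law of $\varepsilon_e$ is invariant under conjugation, so $\zeta_e$ has the same law and $\mathbb EN_e=0$.

We check that $\xi_e=N_e/\sqrt{c_e}$ is uniformly sub-Gaussian. We have $A(0)=0$ and $A'(\kappa)=\operatorname{Var}(\operatorname{Re}\varepsilon)>0$, so $A(\kappa)\ge\min(\kappa,1)/C$.

- If $\kappa_e\le1$, then $|\xi_e|\le2\sqrt{\kappa_e/A(\kappa_e)}\le C$.
- If $\kappa_e\ge1$, let $Z(\kappa)=\int_{\mathbb U}e^{-\kappa|z-1|^2/2}\,dz\asymp\kappa^{-3/2}$. Then $\mathbb E\exp(\kappa_e|\zeta_e-1|^2/4)=Z(\kappa_e/2)/Z(\kappa_e)\le C$. Centering preserves this sub-Gaussian bound up to a constant.

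Next,
$$\psi(w_e)=2u_i^*(du)_e+\tfrac12\langle u_j-u_i,(du)_e\rangle\,w_e,\tag{4.6}$$
which is a bounded Lipschitz matrix applied to $(du)_e$. The edge functions $\sqrt c\,du$, $\sqrt\tau\,y$ and $\sqrt\tau\,y'$ lie in deterministic linear spaces of dimensions at most $4n$, $48n$ and $12n$. For the last two, replace $K(u_i)$ and $R(u_i)$ by arbitrary matrices at each vertex.

Lemma 4.4 thus applies to each of the three terms on the right of (4.5). We obtain $\delta\operatorname{Err}\le C\sqrt{n+r}\sqrt{\operatorname{Err}}$, as required. ∎

**Remark 4.1.** The order $n$ is optimal. With positive weights the model has $6(n-1)$ identifiable parameters. As the noise tends to zero on a fixed graph, the classical local asymptotic minimax bound on $\mathbb E\operatorname{Err}$ is $6(n-1)$ for every estimator. For rotations alone $\delta=1$, so the theorem places no condition on the connected graph or on the noise level.

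### 4.4 Exact Global Optimality

Let $r_{\rm eff}$ be the largest effective resistance between two vertices for the conductances $\kappa$. Thus $|v_i-v_j|^2\le r_{\rm eff}\|dv\|_\kappa^2$ for every function $v$ and all vertices $i,j$.

**Theorem 4.3.** *There is an absolute constant $c_0>0$ with the following property. Suppose that a critical point $(\bar q,\bar t)$ of (3.1) satisfies $\delta=1-56\gamma(\bar t)>0$ and $r_{\rm eff}\bar F\le c_0\delta^2$. Then it is a global minimizer, and so is every second-order critical point.*

*Proof.* Let $(q,t)$ be second-order critical. After a global rotation, we may assume $u_1=1$. Apply Lemma 4.3 with $c=\kappa$, and put
$$S=\|du\|_\kappa^2+\|y'\|_\tau^2,\qquad \omega_i=\operatorname{Im}u_i,\qquad \epsilon=\max_i|u_i-1|\le\sqrt{r_{\rm eff}S}.$$
Stationarity of the reference in $t$ and in $q$ gives
$$\langle d\chi,\eta\rangle_\tau=0\ \text{ for all }\chi:\mathcal V\to\mathbb R^3,\qquad \sum_e\langle N_e,(d\omega)_e\rangle=2\langle\omega_i\times d\bar t,\eta\rangle_\tau.\tag{4.7}$$

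By (4.6) and $\operatorname{Re}u_i=1-|u_i-1|^2/2$, we have $\psi(w_e)=2(d\omega)_e+O(\epsilon|(du)_e|)$. In (4.5), replace $K(u_i)\eta$ by $K(1)\eta$ and $R(u_i)\eta$ by $\eta$. By the first identity in (4.7), the right side of (4.5) becomes
$$4\sum_e\langle N_e,(d\omega)_e\rangle+2\langle M(u_i)d\bar t,\eta\rangle_\tau+O\big(\epsilon\sqrt{\bar FS}\big),$$
where $M(u)=K(1)^\top K(u)-8R(u)$.

By (4.2) and (2.1), $M(u)b=-4\operatorname{Im}(u)\times b+M_2(u)b$, where $M_2$ is smooth and vanishes to second order at $u=1$. The linear term cancels the first sum, by (4.7). Moreover $|M_2(u_j)-M_2(u_i)|\le C\epsilon|(du)_e|$. Applying (3.3) to the rows of $M_2(u_i)$ and using (4.7) again, we get $|\langle M_2(u_i)d\bar t,\eta\rangle_\tau|\le C\epsilon\sqrt{\bar FS}$.

Therefore $\delta S\le C\sqrt{r_{\rm eff}\bar F}\,S$, which forces $S=0$ when $c_0$ is small. Hence $F(q,t)=\bar F$. A global minimizer exists because $\min_tF$ is continuous on $\mathbb U^n$. It is second-order critical, so $\bar F=\min F$. ∎

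## 5 Convergence Analysis of PieADMM

We now show that the algorithm of [1] reaches the points studied in Sect. 4. Its splitting uses $p\in\mathbb U^n$, $q\in\mathbb R^{4n}$, and
$$\Phi(p,q,t)=\sum_e\tau_e|t_j-t_i-q_is_ep_i^*|^2+\sum_e\kappa_e|p_j^*q_iz_e-1|^2,$$
$$\mathcal L_\beta=\Phi-\langle\lambda,p-q\rangle+\tfrac\beta2|p-q|^2 .$$
With all proximal matrices equal to $\alpha I$, one iteration $x^+=T(x)$ on $x=(p,q,t,\lambda)$ is
$$\begin{aligned}
p_i^+&=b_i/|b_i|,\qquad b=\beta q+\lambda+\alpha p-\nabla_p\Phi(p,q,t),\\
q^+&=\arg\min_{q'}\ \mathcal L_\beta(p^+,q',t,\lambda)+\tfrac\alpha2|q'-q|^2,\\
t^+&=\arg\min_{t'}\ \Phi(p^+,q^+,t')+\tfrac\alpha2|t'-t|^2,\\
\lambda^+&=\lambda-\beta(p^+-q^+).
\end{aligned}$$

### 5.1 Boundedness and Descent

The Hessian $\nabla^2_{tt}\Phi$ is constant. In an orthonormal eigenbasis of it, let $\mathcal T$ be an open cube centered at $0$. We take it large enough to contain the least-norm minimizer of $\Phi(p,q,\cdot)$ whenever all $|p_i|,|q_i|\le2$. It may be arbitrarily large.

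On the compact convex set $\{|p_i|,|q_i|\le2,\ t\in\overline{\mathcal T}\}$, let $M$ bound $|\nabla\Phi|$, and let $L>0$ be a Lipschitz constant of $\nabla\Phi$. Choose
$$\alpha\ge2L,\qquad \Lambda=M+4\alpha\sqrt n+1,\qquad \beta\ge\max\{4\Lambda,160\alpha\},\tag{5.1}$$
and set
$$\Omega=\{x:\ p\in\mathbb U^n,\ |p-q|<2\Lambda/\beta,\ t\in\mathcal T,\ |\lambda|<\Lambda\}.$$
This set places no restriction on the initial rotations $p$.

**Lemma 5.1.** *The map $T$ is a local diffeomorphism of $\Omega$ into itself, and each orbit stays in a compact subset of $\Omega$.*

*Proof.* On $\Omega$ we have $|b_i-(\alpha+\beta)p_i|<4\Lambda\le\beta$. So $b_i\ne0$ and $\langle p_i^+,p_i\rangle>0$.

The $q$-subproblem is $\beta$-strongly convex. Its gradient at $p^+$ has norm at most $M+\Lambda+3\alpha\sqrt n\le2\Lambda-1$. Hence $|q^+-p^+|\le(2\Lambda-1)/\beta$. Its optimality condition reads
$$\lambda^+=-\nabla_q\Phi(p^+,q^+,t)-\alpha(q^+-q),\tag{5.2}$$
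so $|\lambda^+|\le\Lambda-1$. Each eigen-coordinate of $t^+$ is a convex combination of the corresponding coordinates of $t$ and of the least-norm minimizer. This proves invariance and compactness.

The map $T$ is a composition of four maps, each of which changes one block. It suffices to show that each new block has an invertible derivative with respect to its old value. Every term of $\Phi$ involves a single $p_i$, through a multiple of an isometry. Thus $\nabla^2_{pp}\Phi$ is block diagonal with blocks $m_iI_4$, where $m_i\le L<\alpha$. The four derivatives are
$$\frac{\alpha-m_i}{|b_i|}P_{p_i^+}\Big|_{T_{p_i}\mathbb U},\qquad \alpha\big(\nabla^2_{qq}\Phi+(\alpha+\beta)I\big)^{-1},\qquad \alpha\big(\nabla^2_{tt}\Phi+\alpha I\big)^{-1},\qquad I .$$
The first is invertible because $\langle p_i^+,p_i\rangle\ne0$, and the others are positive definite. ∎

Write $v=(p,q,t)$, and let $\Delta$ denote the change in one iteration. In the spirit of exact augmented Lagrangians [17], we use the merit function
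$$\Psi=\mathcal L_\beta+\frac3\beta|E|^2,\qquad E(x)=\lambda+\nabla_q\Phi(v).$$

**Lemma 5.2.** *There are $\nu,C>0$ such that, on $\Omega$,*
$$\Psi(x)-\Psi(x^+)\ge\nu|\Delta x|^2,\qquad |\operatorname{grad}\Psi(x)|+|\operatorname{grad}\Psi(x^+)|\le C|\Delta x| .$$

*Proof.* Equation (5.2) gives $|E(x^+)|\le(L+\alpha)|\Delta v|\le2\alpha|\Delta v|$. Since $\Delta\lambda=\Delta E-\Delta\nabla_q\Phi$,
$$|\Delta\lambda|\le(2L+\alpha)|\Delta v|+|E(x)|\le2\alpha|\Delta v|+|E(x)| .$$
By the descent lemma, the $p$-step lowers $\mathcal L_\beta$ by at least $\frac{\alpha-L}2|\Delta p|^2$. The next two steps lower it by at least $\frac\alpha2(|\Delta q|^2+|\Delta t|^2)$. The last step raises it by $|\Delta\lambda|^2/\beta$. Together,
$$\Psi(x)-\Psi(x^+)\ge\Big(\frac\alpha4-\frac{20\alpha^2}\beta\Big)|\Delta v|^2+\frac{|E(x)|^2}\beta\ge\frac\alpha8|\Delta v|^2+\frac{|E(x)|^2}\beta .$$
With the bound on $|\Delta\lambda|$, this proves the first claim.

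At $x^+$, the partial gradients of $\mathcal L_\beta$ in $q$, $t$ and $\lambda$ are $E(x^+)+\Delta\lambda$, $-\alpha\Delta t$ and $\Delta\lambda/\beta$. The partial gradient in $p$ differs by $O(|\Delta x|)$ from $(\alpha+\beta)p^+-b$, which is normal to $\mathbb U^n$. The gradient of $|E|^2$ is $O(|E(x^+)|)$. This bounds $\operatorname{grad}\Psi(x^+)$, and Lipschitz continuity gives the bound at $x$. ∎

### 5.2 Global Guarantee

**Theorem 5.1.** *Under (5.1), PieADMM converges from every $x^0\in\Omega$, and $(p^k,t^k)$ tends to a critical point of (3.1). For almost every $x^0\in\Omega$ this point is second-order critical, so Theorems 4.1–4.3 apply to it.*

*Proof.* By Lemmas 2.1, 5.1 and 5.2, the orbit converges to a critical point $x^\infty\in\Omega$ of $\Psi$. This point is fixed by $T$, so $p^\infty=q^\infty$ and $E(x^\infty)=0$. Define
$$\iota(q,t)=\big(q,q,t,-\nabla_q\Phi(q,q,t)\big).$$
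Then $x^\infty=\iota(p^\infty,t^\infty)$ and $\Psi\circ\iota=F$. Hence $(p^\infty,t^\infty)$ is critical for $F$.

Suppose that it is not second-order critical. Then $B=\operatorname{Hess}\Psi(x^\infty)$ has a direction $\xi_0$ with $\langle\xi_0,B\xi_0\rangle<0$. Lemma 5.2 gives $\Psi\circ T\le\Psi-\nu'|\operatorname{grad}\Psi|^2$ for some $\nu'>0$. Let $G=DT(x^\infty)$. Expanding to second order at $x^\infty$ gives
$$\langle G\xi,BG\xi\rangle\le\langle\xi,B\xi\rangle-2\nu'|B\xi|^2\qquad\text{for all }\xi .$$
Let $\sigma$ be the smallest nonzero singular value of $B$. Since $|B\xi|^2\ge\sigma|\langle\xi,B\xi\rangle|$, induction yields
$$\langle G^k\xi_0,BG^k\xi_0\rangle\le(1+2\nu'\sigma)^k\langle\xi_0,B\xi_0\rangle .$$
Thus $|G^k\xi_0|$ grows exponentially, and $G$ has spectral radius greater than $1$. By Lemmas 2.2 and 5.1, only a null set of starting points converges to such fixed points. ∎

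Running PieADMM with $\tau=0$ and then solving one linear system for $t$ likewise attains the bound of Corollary 4.1.

## 6 Worst-Case Instances

Both of our constants are attained in the limit by configurations that wrap once around $\mathbb U$. We first build the underlying graph. All limits are taken as $N\to\infty$.

### 6.1 A Graph on the Sphere

For $N\ge4$, let $X\subset\mathbb U$ be a finite set on which every polynomial of degree at most $2N$ has the same average as on $\mathbb U$. Such spherical designs exist by [18]. Inner products and norms of functions on $X$ are averages over $X$. Let $k_N(x,y)$ be the multiple of $(1+\langle x,y\rangle)^N$ with average $1$, and define
$$\mathcal D(v)=\operatorname*{avg}_{x,y\in X}k_N(x,y)\,|v(x)-v(y)|^2 .$$
We write $\mathcal D(\cdot,\cdot)$ for the associated bilinear form.

By the Funk–Hecke formula, the kernel $k_N$ acts on spherical harmonics of degree $l\le N$ with eigenvalue
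$$\frac{N!\,(N+2)!}{(N-l)!\,(N+l+2)!}.$$
Restriction to $X$ is an isometry on polynomials of degree at most $N$. Hence $\mathcal D(v)=\sum_{l=0}^{N+1}\sigma_l\|v_l\|^2$, where $v_l$ is the component of degree $l$ and $v_{N+1}$ is the orthogonal remainder. The coefficients satisfy
$$0=\sigma_0<\sigma_1<\dots<\sigma_{N+1}=2,\qquad \sigma_1=\frac6{N+3},\qquad \frac{\sigma_2}{\sigma_1}\to\frac83 .$$
With $c=\langle x,y\rangle$, the same eigenvalues give
$$\operatorname{avg}k_N(1-c)=\frac{\sigma_1}2,\qquad \operatorname{avg}k_N(1-c)^2=\frac{15}{(N+3)(N+4)}=o(\sigma_1).\tag{6.1}$$

The map $\mathrm{id}(x)=x$ has degree one, so it is a critical point of $\mathcal D$ on $\mathbb U^X$. Its second variation along a tangent field $V$ is
$$J(V)=\mathcal D(V)-\sigma_1\|V\|^2 .$$

**Lemma 6.1.** *Let $C_h(x)=P_xh$. Write a tangent field as $V=C_h+W$, where $h=\frac43\operatorname{avg}V$. Then $W$ has mean zero and is orthogonal to $C_h$, and*
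$$J(V)=-j_N|h|^2+J(W),\qquad j_N=\tfrac1{16}(12\sigma_1-3\sigma_2)=\big(\tfrac14+o(1)\big)\sigma_1 .$$
*Moreover $J(W)\ge0$, with equality only if $W(x)=Sx$ for a skew-symmetric matrix $S$.*

*Proof.* The field $C_h$ is the sum of the constant $\frac34h$ and a harmonic of degree two with squared norm $\frac3{16}|h|^2$. So $W$ has mean zero and $J(C_h)=-j_N|h|^2$. Since $W$ is tangent, $\langle W,C_h\rangle=\langle\operatorname{avg}W,h\rangle=0$. Thus $W$ is orthogonal to both components of $C_h$, and there is no cross term in $J$.

Finally, $J(W)=\sum_{l\ge2}(\sigma_l-\sigma_1)\|W_l\|^2$. If this is zero, then $W(x)=Sx$. The quadratic $\langle Sx,x\rangle$ vanishes on $X$, and therefore on $\mathbb U$. ∎

### 6.2 The Factor Nine

**Theorem 6.1.** *For every $\epsilon>0$ there is an instance in which $g$ has a local minimizer $q$ with $g(q)>(9-\epsilon)\min g$ and $\min g>0$.*

*Proof.* Fix $\theta\in(\frac12,\frac34)$. For each ordered pair of distinct points $x,y\in X$, let $Z=1-\theta+\theta xy^*$, so that $|Z|\ge2\theta-1$. Add the edge $(x,y)$ with $z=Z/|Z|$ and $\kappa=k_N(x,y)|Z|/|X|^2$. Expanding the squares gives
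$$g(q)=(1-\theta)\,\mathcal D(q)+\theta\,\mathcal D(q\cdot\mathrm{id})+\text{const},$$
where $(q\cdot\mathrm{id})(x)=q(x)x$. Thus $q\equiv1$ is critical. Its second variation in the direction $\omega:X\to\mathbb R^3$ is $(1-\theta)\mathcal D(\omega)+\theta J(V)$, with $V(x)=\omega(x)x$.

Let $m=\operatorname{avg}V$. The function $\operatorname{Im}(mx^*)$ is linear in $x$ and has squared norm $\frac34|m|^2$. Its inner product with $\omega$ is $|m|^2$. By Cauchy–Schwarz,
$$|m|^2\le\tfrac34\|\omega_1\|^2\le\frac{3\,\mathcal D(\omega)}{4\sigma_1}.$$
Lemma 6.1 with $h=\frac43m$ gives $J(V)\ge-(\frac13+o(1))\mathcal D(\omega)$. The second variation is therefore at least $(1-\frac43\theta-o(1))\mathcal D(\omega)$.

For large $N$, this is positive unless $\omega$ is constant. Constant $\omega$ generate global rotations, which leave $g$ unchanged. Hence $q\equiv1$ is a local minimizer.

Now let $\bar q(x)=x^*$. Since $|Z|^2=1-2\theta(1-\theta)(1-c)$, equation (6.1) gives
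$$g(1)=2\operatorname{avg}k_N\big(|Z|-1+\theta(1-c)\big)=\big(\theta^2+o(1)\big)\sigma_1,$$
$$g(\bar q)=2\operatorname{avg}k_N\big(|Z|-1+(1-\theta)(1-c)\big)=\big((1-\theta)^2+o(1)\big)\sigma_1 .$$
The ratio tends to $\theta^2/(1-\theta)^2$, which approaches $9$ as $\theta\uparrow\frac34$. Theorem 4.1 gives $\min g\ge g(1)/9>0$. ∎

### 6.3 The Threshold 1/56

For a tangent field $V$, let $\dot R[V](x)=DR(x)[V(x)]$.

**Lemma 6.2.** *For $V=C_h+W$ as in Lemma 6.1,*
$$\mathcal D(\dot R[W],\dot R[C_h])=0,\qquad \mathcal D(\dot R[C_h])=j_N'|h|^2,\qquad\text{where}\quad j_N'/j_N\to56 .$$

*Proof.* By (4.1), $\dot R[C_h]$ is a polynomial of degree at most three on $\mathbb U$. Let $\Sigma$ multiply harmonics of degree $l$ by $\sigma_l$, and put
$$Y_h(x)=DR(x)^\top\big(\Sigma\dot R[C_h]\big)(x)\in T_x\mathbb U .$$
Then $\mathcal D(\dot R[V'],\dot R[C_h])=\langle V',Y_h\rangle$ for every tangent field $V'$ on $X$.

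Every $O\in SO(4)$ has the form $x\mapsto axb^*$ with $a,b\in\mathbb U$, and $R(axb^*)=R(a)R(x)R(b)^\top$. It follows that $Y_{Oh}(Ox)=OY_h(x)$. The stabilizer of $x$ acts on $T_x\mathbb U$ as $SO(3)$. So the equivariant linear map $h\mapsto Y_h(x)$ is a multiple of $P_x$, and by transitivity the multiple does not depend on $x$. Thus $Y_h$ is a fixed multiple of $C_h$, which proves both identities.

Summing over $h_1,\dots,h_4$ and using (4.3) and (6.1), we get $4j_N'=\mathcal D(K)=(56+o(1))\sigma_1$. ∎

**Theorem 6.2.** *For every $\gamma_0>1/56$ there is a noiseless instance, with $F(\bar q,\bar t)=0$ and $\gamma(\bar t)<\gamma_0$, that has a local minimizer of positive cost.*

*Proof.* Fix $1/56<\gamma_2<\gamma_1<\gamma_0$, and take $N$ so large that $\gamma_2j_N'>j_N$. We add translation loops that cost nothing at $\mathrm{id}$ but resist its unstable directions.

*The instance.* The twelve rows of $K(x)$ span a space $\mathcal W$ of functions $X\to\mathbb R^3$. By (4.1), they are odd polynomials of degree at most three. Choose a $\mathcal D$-orthonormal basis $v^1,\dots,v^m$ of $\mathcal W$, and let $\Pi v=\sum_r\mathcal D(v,v^r)v^r$. Write
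$$\ell_r(v)=\mathcal D(v,v^r)=\sum_{x\in X}\langle a_{r,x},v(x)\rangle .$$
Then $\sum_r\ell_r(v)^2=\mathcal D(\Pi v)\le\mathcal D(v)$. By parity, $\ell_r$ vanishes on even polynomials of degree at most two. In particular $\sum_xa_{r,x}=0$.

The vertex set consists of $X$ and $m$ copies $X_1,\dots,X_m$. All rotation measurements equal $1$. There are three kinds of edges.

- Ordered pairs in $X$ have $\kappa=k_N(x,y)/|X|^2$ and $\tau=0$.
- Each $x$ is joined to each of its copies with $\kappa=\Theta$ and $\tau=0$, where $\Theta$ is large.
- A directed cycle runs through each $X_r$, with $\kappa=0$ and $\tau=\gamma_1|X|$. Its edge leaving the copy of $x$ has $s=a_{r,x}$.

Each cycle closes because $\sum_xa_{r,x}=0$. So $\bar q\equiv1$, with $\bar t$ given by partial sums along the cycles, has zero cost.

*The coupling number.* Let a function $v$ restrict to $v_0$ on $X$ and to $v_0+\Delta_r$ on $X_r$, and put $|\Delta|^2=\sum_{r,x}|\Delta_r(x)|^2$. On each cycle, the optimal $\phi$ spreads the discrepancy equally over the edges. The left side of (3.3) is therefore
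$$\gamma_1\sum_r\ell_r(v_0+\Delta_r)^2\le\Big(\sqrt{\gamma_1\mathcal D(v_0)}+C_N|\Delta|\Big)^2\le\Big(\gamma_1+\frac{C_N^2}\Theta\Big)\big(\mathcal D(v_0)+\Theta|\Delta|^2\big),$$
where $C_N$ does not depend on $\Theta$. The last factor is $\|dv\|_\kappa^2$. Hence $\gamma(\bar t)<\gamma_0$ for large $\Theta$.

*The local minimizer.* Let $q_0$ and $q_r$ be the restrictions of $q$ to $X$ and $X_r$. Apply $\ell_r$ and $\Pi$ to matrices row by row. Eliminating $t$ gives
$$\widehat F(q)=\min_tF(q,t)=\mathcal D(q_0)+\Theta\sum_{r,x}|q_r(x)-q_0(x)|^2+\gamma_1\sum_r|\ell_r(R(q_r))|^2 .$$
Let $\mathcal O$ be the manifold of configurations with $q_0(x)=q_r(x)=Ox$ for some $O\in SO(4)$. Since $R(Ox)$ is an even quadratic in $x$, the last two sums vanish on $\mathcal O$. Every point of $\mathcal O$ is thus critical, with value $\sigma_1>0$.

At $O=I$, the second variation along the tangent fields $(V,V+\Delta_1,\dots,V+\Delta_m)$ is
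$$J(V)+\Theta|\Delta|^2+\gamma_1\sum_r\big|\ell_r(\dot R[V+\Delta_r])\big|^2 .$$
By Young's inequality, for large $\Theta$ this is at least $J(V)+\gamma_2\,\mathcal D(\Pi\dot R[V])+|\Delta|^2$. The rows of $\dot R[C_h]$ lie in $\mathcal W$, so Lemma 6.2 gives $\mathcal D(\Pi\dot R[V])\ge j_N'|h|^2$. By Lemma 6.1, the second variation is at least
$$(\gamma_2j_N'-j_N)|h|^2+J(W)+|\Delta|^2 .$$
This is nonnegative, and it vanishes only on the tangent space of $\mathcal O$.

So $\widehat F$ is constant and critical along $\mathcal O$, and near $O=I$ its Hessian is positive definite in the normal directions. Taylor's formula in a tubular neighborhood shows that the point $O=I$ is a local minimizer of $\widehat F$. Together with an optimal $t$, it is a local minimizer of $F$. ∎

## 7 Conclusions

The unit quaternion model has a global structure that the chordal model over $SO(3)$ lacks. Its rotation part has no local minimum worse than nine times the optimum. With translations, all local minima are near-optimal in cost and rate-optimal in error when the coupling number is below $1/56$, and PieADMM inherits these guarantees without a special initialization. Both constants are sharp among instances with edge-dependent nonnegative weights.

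Our results concern isotropic weights and signed quaternion measurements, and the convergence of PieADMM is proved without a rate. Anisotropic covariances and the time needed to escape saddle points are left open.
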